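# The Price of Consistency: Optimal Acceleration with Cosine-Selected Stale Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning (FL) supplies the server with many stale gradients. Reusing them acts as momentum, which can speed up training but can also push the model in a wrong direction. The WKAFL algorithm of Zhou, Li, Ren and Yang therefore aims to use only *consistent* directions, whose cosine with the current gradient is at least a threshold $\cos\theta$. This paper determines how much acceleration such a rule permits. For convex $L$-smooth objectives, initial distance $R$ and bounded aggregation weights, the best possible error after $T$ updates is
$$\Theta\left(\frac{LR^2}{T\,\min\{T,\;1+\sqrt T\tan\theta\}}\right),$$
uniformly over $\theta\in[0,\pi/2]$. Every fixed threshold strictly between 0 and 1 thus gives the rate $T^{-3/2}$, between those of gradient descent and Nesterov's method. A new algorithm with one momentum buffer attains this rate. The lower bound allows unlimited memory, arbitrary staleness and complete knowledge of the objective. We also show that, without the bound on the weights, any positive angle suffices for Nesterov's complexity up to a logarithm.

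## 1 Introduction

In $K$-asynchronous FL, the server updates the model as soon as $K$ clients have reported. It avoids waiting for stragglers, but most of the gradients that it receives were computed at earlier models. Such gradients need not be harmful. Mitliagkas et al. [2] observed that they behave like momentum. On smooth convex problems, well-chosen momentum improves the error from $O(1/T)$ to the optimal $O(1/T^2)$ [3].

Zhou, Li, Ren and Yang [1] proposed to separate useful from harmful stale gradients by their direction. They call a gradient consistent if its cosine with the current global gradient exceeds a threshold. Their algorithm WKAFL adds momentum to the received gradients and tests the results against an estimate of the global gradient. It aggregates those that pass. The aim is to retain the acceleration while keeping every update well aligned. Their experiments support this idea, but their convergence bounds show no gain from the test and give no guidance on the threshold.

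The basic question is therefore open: *can consistent updates be accelerated at all, and if so, by how much?* Existing acceleration theory does not answer it, since it does not control the angle between an update and the gradient. We are not aware of an accelerated guarantee with bounded weights under a positive threshold, or of a lower bound beyond the general $\Omega(T^{-2})$.

We answer the question for smooth convex objectives with exact gradients. Our contributions are as follows.

1. We propose gated consistent momentum (GCM). All its updates are consistent, and its error is $O(LR^2/(T\min\{T,1+\sqrt T\tan\theta\}))$. For any fixed positive angle, it achieves $O(j^{-3/2})$ at every iterate $j$ without knowing the horizon (Theorem 5.1).
2. We prove a matching lower bound for every $T$ and $\theta$. One explicit function defeats every choice of weights, delays, clipping, discarding and restarts in our framework (Theorem 5.2).
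3. We examine what causes the barrier. Even if stored gradients can be switched on and off individually, the error remains $\Omega(T^{-9/5})$ (Theorem 5.5). With unrestricted real weights, an arbitrarily narrow cone allows the optimal complexity up to a logarithm (Theorem 5.6).

Section 2 reviews related work, and Section 3 states the model. Section 4 describes GCM, Section 5 presents the analysis, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Staleness and Gradient Selection

Sharp guarantees are known for asynchronous methods in terms of delays and computation times [6]–[8]. Those methods do not select gradients by direction. Zeno++ [4] and FLTrust [5] compare incoming updates with a trusted gradient in order to resist attacks. WKAFL [1] uses such a comparison in order to accelerate, which is the purpose studied here.

### 2.2 Angle Conditions

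In numerical optimization, consistency is known as the angle condition. It is a classical safeguard for convergence, with the standard warning that it may slow a method on ill-conditioned problems [9, Section 3.2]. Lapucci et al. [10] obtain the optimal non-convex complexity for momentum methods under a related safeguard. Gradient restart [11], cautious optimizers [12] and alignment-gated momentum [13] also compare the momentum with the current gradient. These works study particular methods, whereas we determine the best rate as a function of the angle.

### 2.3 Interplay of Direction and Step Length

Long steps give a different route to acceleration. Predetermined steps along the exact gradient achieve the silver rate $T^{-\log_2(1+\sqrt2)}\approx T^{-1.27}$ [14], which is optimal for such steps [15], [16]. Adaptive steps can do better [17]. Our main theorem uses bounded weights, so that all acceleration comes from accumulating gradients. Theorem 5.6 treats unbounded weights.

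We borrow several tools. The rearranged smoothness inequality in Appendix A is familiar from convex interpolation [18]. Keeping an aggregate gradient with its linearization error comes from bundle methods [19]. Smoothing a maximum of affine functions is standard in lower bounds [20]. The outer loop in Theorem 5.6 is the accelerated scheme of Nesterov and Güler [3], [21].

## 3 Preliminary

### 3.1 Smooth Convex Optimization

The objective is the average $F=\frac1P\sum_{i=1}^PF_i$ of the clients' losses. We assume that $F$ is convex with an $L$-Lipschitz gradient, and has a minimizer $w^*$ with $\|w_0-w^*\|\le R$. The class of these objectives, over all dimensions, is $\mathcal F(L,R)$. We write $F^*=F(w^*)$ and $g_j=\nabla F(w_j)$.

### 3.2 Problem Framework

At iteration $j$, the server may use any of $g_0,\dots,g_j$, so staleness is unrestricted. It performs
$$w_{j+1}=w_j-\frac{u_j}{L},\qquad u_j=\sum_{i\le j}p_{j,i}\,g_i+b_j\sum_{i\le j}c_{j,i}\,g_i. \tag{1}$$
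The first sum aggregates the gradients received at this iteration. The second is a *pool* of stored gradients, and the *gate* $b_j$ controls how much of the pool is applied.

### 3.3 Definitions and Assumptions

**Definition 3.1 (Consistency).** Let $\theta\in[0,\pi/2]$ and $s=\cos\theta$. A vector $u$ is *consistent* with $g$ if $\langle u,g\rangle\ge s\|u\|\|g\|$. A run is *$\theta$-consistent* if $u_j$ is consistent with $g_j$ for every $j$.

The number $s$ is the threshold $sim_{min}$ of [1]. The vectors consistent with $g$ form a convex cone. A server that combines only consistent vectors with non-negative weights therefore produces a consistent run.

**Assumption 3.2 (Bounded Weights).** For a budget $W\ge1$, all $p_{j,i}$ and $c_{j,i}$ are non-negative, $b_j\in[0,1]$, and
$$\sum_ip_{j,i}\le W,\qquad \sum_i(c_{j,i}-c_{j-1,i})_+\le W.$$
Here $c_{j-1,i}=0$ for $i\ge j$.

Only the rate at which weight enters the pool is limited. The pool can grow without bound, and each stored gradient can be discounted or discarded separately. The model contains the heavy-ball and Nesterov methods with step size at most $W/L$ and momentum in $[0,1]$, as well as restarts and sliding windows.

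It also contains the WKAFL update for identical noiseless clients, with learning rate at most $W/L$ and momentum constant at most 1. The pool is then $W$ times the previous gradient estimate, and clipping only reduces weights.

**Notations.** The letter $C$ denotes absolute constants, and
$$V(T,\theta)=\min\{T,\;1+\sqrt T\tan\theta\},\qquad\tan(\pi/2)=\infty.$$

## 4 Gated Consistent Momentum

### 4.1 Motivation

The following informal calculation explains the exponent. Consider a valley of slope 1 with $T$ orthogonal walls along it. Each wall can be inclined by $T^{-1/2}$ without moving the minimizer by more than a constant factor. A step of length $v$ penetrates a new wall to depth $v/\sqrt T$. The gradient then has a component of this size that is absent from the pool. If $v/\sqrt T$ exceeds $\tan\theta$, the pool fails the test. The sustainable step length should therefore be about $\sqrt T\tan\theta$.

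### 4.2 Basic Idea of GCM

When the test fails, GCM keeps its momentum and takes plain gradient steps until the test is passed again. Restarting would lose the information about walls already found.

The buffer $d_j$ is a convex combination of past gradients. A scalar $\alpha_j$ bounds its linearization error. We show that a repeated failure of the test reduces a potential built from $\alpha_j$ and $\|d_j\|^2$, so the time spent waiting is productive.

### 4.3 Detailed Descriptions

**Algorithm 1 (GCM).** The inputs are $L$, $\theta$ and positive integers $v_0,v_1,\dots$. Set $d_0=g_0$ and $\alpha_0=0$. For $j=0,1,\dots$:

1. Set $t_j=v_j$ if $d_j$ is consistent with $g_j$, and $t_j=1$ otherwise.
2. Set $w_{j+1}=w_j-\big(g_j+(t_j-1)d_j\big)/L$.
3. Set $e_j=g_{j+1}-d_j$ and $\alpha_j'=\alpha_j-t_j\langle e_j,d_j\rangle-\|e_j\|^2$.
4. Set $\gamma_j=1/v_j$ if $2v_j(v_j-t_j)\langle e_j,d_j\rangle\le\alpha_j'$, and $\gamma_j=0$ otherwise.
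5. Set $d_{j+1}=d_j+\gamma_je_j$ and $\alpha_{j+1}=(1-\gamma_j)\alpha_j'$.

As in WKAFL, the tested vector includes the momentum. We take $v_j=\max\{1,\lfloor a_j\rfloor\}$, where either
$$a_j=c_*\min\{T,\sqrt T\tan\theta\}\cdot\min\{1,j/T\}^2 \tag{2}$$
for a known horizon $T$, or
$$a_j=c_*\min\{1,\tan\theta\}\sqrt j \tag{3}$$
for an unknown horizon. The constant $c_*$ is absolute. The proof works with $c_*=2^{-47}$, and we make no attempt to optimize constants.

## 5 Analysis

The upper bound has two parts. Failed tests contract the potential, while passed tests either contract it or lower a linear model of the objective.

The lower bound also has two parts.

- A consistent run is approximately a descent method, because its pool changes slowly. It therefore makes little progress at points where the gradient is large.
- At the other points, fast progress exposes a wall that the pool barely contains. This violates consistency.

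**Theorem 5.1 (Upper Bound).** *Let $F\in\mathcal F(L,R)$, $T\ge1$ and $\theta\in[0,\pi/2]$. Every run of GCM is $\theta$-consistent and satisfies Assumption 3.2 with $W=2$. With schedule (2),*
$$F(w_T)-F^*\le\frac{CLR^2}{T\,V(T,\theta)}.$$
*With schedule (3), for all $j\ge1$,*
$$F(w_j)-F^*\le\frac{CLR^2}{j\,\big(1+\min\{1,\tan\theta\}\sqrt j\big)}.$$

*Proof.* See Appendix A.

**Theorem 5.2 (Lower Bound).** *For all $T\ge1$, $\theta\in[0,\pi/2]$ and $W\ge1$, there is an $F\in\mathcal F(L,R)$ in dimension at most $200T+1$ with the following property. Every $\theta$-consistent run of (1) under Assumption 3.2 satisfies*
$$\min_{j\le T}F(w_j)-F^*\ge\frac{LR^2}{CW\,T\,V(T,\theta)}.$$

*Proof.* See Appendix B.

The function does not depend on the method. The bound thus holds even if the weights are chosen at random, by line search, or with full knowledge of $F$. For each fixed $W\ge2$, the two theorems show that the minimax error is
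$$\Theta\big(LR^2/(T\,V(T,\theta))\big).$$

**Remark 5.3 (Choice of Threshold).** For $s\le1/2$, this error has order $LR^2(T^{-2}+sT^{-3/2})$. Full acceleration is possible exactly when $s=O(T^{-1/2})$. For $s\ge1/2$, the gain over $1/T$ has order $1+\sqrt{(1-s)T}$. A threshold of $0.99$ still gives polynomial acceleration, while a threshold of $0.01$ already causes a polynomial loss.

**Remark 5.4 (Federated Interpretation).** The lower bound holds with identical noiseless clients and any delays. It therefore constrains every guarantee for non-IID or noisy clients that includes this case. If the test uses a non-zero estimate within angle $\theta'$ of the true gradient, the bound applies with $\theta+\theta'$ in place of $\theta$, provided $\theta+\theta'\le\pi/2$. The upper bound needs no similarity between clients. It does require the exact global gradient at each model.

We next enlarge the class of methods. Suppose that each stored gradient has its own gate $b_{j,i}\in[0,1]$:
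$$u_j=\sum_{i\le j}p_{j,i}\,g_i+\sum_{i\le j}b_{j,i}c_{j,i}\,g_i. \tag{4}$$
The server can now reselect from its whole history at every iteration. Nesterov's rate remains out of reach.

**Theorem 5.5 (Individual Gates).** *For all $T\ge1$, $\theta<\pi/2$ and $W\ge1$, there is an $F\in\mathcal F(L,R)$ on which every $\theta$-consistent run of (4) under Assumption 3.2 satisfies*
$$\min_{j\le T}F(w_j)-F^*\ge\frac{s^2LR^2}{CW\,T^{9/5}}.$$

*Proof.* See Appendix C.

Finally, the angle alone does not cause a polynomial loss.

**Theorem 5.6 (Unrestricted Weights).** *Let $0<\theta<\pi/2$ and $n\ge1$. There is a $\theta$-consistent method, whose updates are linear combinations of the gradients at its iterates, that reaches error $2LR^2/n^2$ on every $F\in\mathcal F(L,R)$ within*
$$n\left(2+\frac{\log(50n^5)}{\log(1/s)}\right)$$
*updates.*

*Proof.* See Appendix D.

## 6 Conclusion

Consistent stale gradients do accelerate training on smooth convex problems. With bounded weights and a common gate, the optimal gain over $1/T$ has order $\min\{T,1+\sqrt T\tan\theta\}$. One buffer attains it, and further memory does not help.

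Several questions remain. With individual gates, we only locate the optimal exponent in $[3/2,9/5]$. We do not know whether $T^{-3/2}$ is attainable when every raw stored gradient must pass the test separately. The upper bound also does not cover a noisy or delayed reference gradient.

## References

[1] Z. Zhou, Y. Li, X. Ren and S. Yang, "Towards efficient and stable K-asynchronous federated learning with unbounded stale gradients on non-IID data," arXiv:2203.01214.

[2] I. Mitliagkas, C. Zhang, S. Hadjis and C. Ré, "Asynchrony begets momentum, with an application to deep learning," Allerton, 2016.

[3] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[4] C. Xie, S. Koyejo and I. Gupta, "Zeno++: Robust fully asynchronous SGD," ICML, 2020.

[5] X. Cao, M. Fang, J. Liu and N. Z. Gong, "FLTrust: Byzantine-robust federated learning via trust bootstrapping," NDSS, 2021.

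[6] A. Koloskova, S. U. Stich and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," NeurIPS, 2022.

[7] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387.

[8] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860.

[9] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[10] M. Lapucci et al., "A globally convergent gradient method with momentum," arXiv:2403.17613.

[11] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

[12] K. Liang, L. Chen, B. Liu and Q. Liu, "Cautious optimizers: Improving training with one line of code," arXiv:2411.16085.

[13] "AGAM: Alignment-gated momentum for deep learning optimization," arXiv:2612.49043.

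[14] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[15] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152.

[16] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100.

[17] "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130.

[18] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[19] K. C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," *Math. Program.*, 1983.

[20] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, 2015.

[21] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, 1992.

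## Appendix A: Proof of Theorem 5.1

Dividing $F$ by $L$, we assume $L=1$. Define
$$w^+=w-\nabla F(w),\qquad \hat F(w)=F(w)-\tfrac12\|\nabla F(w)\|^2.$$
Every convex 1-smooth function satisfies [3, Theorem 2.1.5]
$$F(w)\ge F(w')+\langle\nabla F(w'),w-w'\rangle+\tfrac12\|\nabla F(w)-\nabla F(w')\|^2.$$
Expanding the square gives
$$\hat F(w)\ge\hat F(w')+\langle\nabla F(w'),\,w^+-(w')^+\rangle. \tag{5}$$
We also use the standard facts
$$\hat F(w)\ge F^*,\qquad \|w^+-w^*\|\le\|w-w^*\|,\qquad F(w')\le\hat F(w)+\tfrac12\|w'-w^+\|^2. \tag{6}$$

Both schedules are non-decreasing, start at $a_0=0$, and satisfy
$$a_{j+1}\le a_j+1,\quad a_{2j}\le4a_j,\quad a_j\le c_*\min\{j,\sqrt j\tan\theta\},\quad\sum_{k\ge0}2^{-k}a_{2^k}\le4c_*. \tag{7}$$
In particular, $v_{j+1}\le v_j+1$ and $v_{2j}\le8v_j$.

Put $y_j=w_j^+$ and $\psi_j=\hat F(w_j)-\alpha_j$. The algorithm gives
$$y_{j+1}-y_j=-t_jd_j-e_j,\qquad\alpha_j'=\alpha_j+\langle e_j,y_{j+1}-y_j\rangle.$$

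**Lemma A.1.** *For all $j$, we have $\alpha_j,\alpha_j'\ge0$ and*
$$\hat F(w)\ge\psi_j+\langle d_j,w^+-y_j\rangle\quad\text{for all }w, \tag{8}$$
$$\psi_{j+1}\le\psi_j-t_j\|d_j\|^2-\langle d_j,e_j\rangle+\gamma_j\alpha_j'. \tag{9}$$

*Proof.* For $j=0$, (8) is (5). Suppose that (8) holds for $j$. Applying (5) to $(w_j,w_{j+1})$ gives
$$\hat F(w_{j+1})-\alpha_j'\le\psi_j+\langle d_j,y_{j+1}-y_j\rangle. \tag{10}$$
By (8), the right side is at most $\hat F(w_{j+1})$. Hence $\alpha_j'\ge0$ and $\alpha_{j+1}\ge0$. Adding $\gamma_j\alpha_j'$ to (10) gives (9).

Together, (8) and (10) imply
$$\hat F(w)\ge\hat F(w_{j+1})-\alpha_j'+\langle d_j,w^+-y_{j+1}\rangle.$$
Average this with (5) at $w'=w_{j+1}$, with weights $1-\gamma_j$ and $\gamma_j$. The result is (8) for $j+1$. ∎

Define the potential
$$S_j=\sigma_j^2=\|d_j\|^2+2\alpha_j/v_j^2,\qquad\sigma_j\ge0.$$
Call step $j$ *full* if $t_j=v_j$. Call it *blocked* if neither step $j$ nor step $j+1$ is full. A blocked step has $v_j\ge2$, and hence $\theta>0$.

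**Lemma A.2.** *The following inequalities hold.*

*(a) At every step, $\|e_j\|^2+\gamma_j\alpha_j'\le v_j^2(S_j-S_{j+1})$.*

*(b) At a full step, $S_{j+1}\le2v_j(S_j-S_{j+1})+2\|d_j\|^2$.*

*(c) At a blocked step, $S_{j+1}\le8(v_j+v_j^2\cot^2\theta)(S_j-S_{j+1})$.*

*Proof.* We omit the index $j$. Set
$$\Phi^+=(1-\gamma)\alpha'+\tfrac{v^2}2\|d+\gamma e\|^2,\qquad\Delta=\alpha+\tfrac{v^2}2\|d\|^2-\Phi^+.$$
Since $v_{j+1}\ge v$ and $\gamma\le1/v$,
$$S_{j+1}\le\frac{2\Phi^+}{v^2},\qquad2\Delta\le v^2(S_j-S_{j+1}),\qquad\Phi^+\le\alpha'+v^2\|d\|^2+\|e\|^2. \tag{11}$$
Direct expansion gives
$$\Delta=\begin{cases}\alpha'/v-(v-t)\langle e,d\rangle+\frac12\|e\|^2,&\gamma=1/v,\\ t\langle e,d\rangle+\|e\|^2,&\gamma=0.\end{cases}$$

(a) If $\gamma=1/v$, line 4 ensures $(v-t)\langle e,d\rangle\le\alpha'/(2v)$. If $\gamma=0$, it ensures $\langle e,d\rangle>0$. In both cases $2\Delta\ge\|e\|^2+\gamma\alpha'$, and (11) gives the claim.

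(b) Here $\gamma=1/v$, so $\alpha'+\|e\|^2\le2v\Delta$. Now apply (11).

(c) The vector $d_{j+1}$ is a convex combination of $d$ and $g_{j+1}$, and it is inconsistent with $g_{j+1}$. So the angle $\chi$ between $d$ and $g_{j+1}$ exceeds $\theta$. Since $\|e\|\ge\|g_{j+1}\|\sin\chi$, we get $\langle g_{j+1},d\rangle\le\|e\|\|d\|\cot\theta$. With $\kappa=\cot^2\theta$, this yields
$$\langle e,d\rangle\le-\tfrac12\|d\|^2+\tfrac\kappa2\|e\|^2\le-\tfrac12\|d\|^2+\kappa\Delta. \tag{12}$$

We have $t=1$ and $v\ge2$. Let $X=\alpha'/v-(v-1)\langle e,d\rangle$. If $\gamma=1/v$, then $X\le\Delta$. If $\gamma=0$, then line 4 and (12) give $X<(v-1)\langle e,d\rangle\le v\kappa\Delta$. On the other hand, (12) gives
$$X\ge\alpha'/v+\tfrac v4\|d\|^2-v\kappa\Delta.$$
Thus $\alpha'+\frac{v^2}4\|d\|^2\le(v+2v^2\kappa)\Delta$. By (11), $\Phi^+\le8(v+v^2\kappa)\Delta$, and (c) follows. ∎

*Proof of Theorem 5.1.*

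**Admissibility.** Each update is $g_j$ plus a non-negative multiple of a vector consistent with $g_j$, so the run is consistent. Take $p_{j,j}=1$, the pool $(v_j-1)d_j$, and $b_j\in\{0,1\}$. The weights of old gradients increase by at most $v_j-v_{j-1}\le1$ in total. The new gradient receives weight $(v_j-1)\gamma_{j-1}\le1$. Hence $W=2$ suffices.

**One doubling interval.** Put $D_j=\|y_j-w^*\|$, $n_0=2^{19}$ and $\varepsilon_0=1/n_0$. By Lemma A.2(a), $S_j$ is non-increasing. From (6), and from (8) at $w^*$,
$$-\alpha_j\le\psi_j-F^*\le\langle d_j,y_j-w^*\rangle\le\sigma_jD_j. \tag{13}$$
By (9) and Lemma A.2(a),
$$\psi_{j+1}\le\psi_j-\tfrac{t_j}2\|d_j\|^2+v_j^2(S_j-S_{j+1}).$$
Let $n\ge n_0$ be a power of two. Sum over $n\le j<2n$, and use (13) and $\alpha_{2n}\le v_{2n}^2S_{2n}/2$. This gives
$$\tfrac12\sum_{j=n}^{2n-1}t_j\|d_j\|^2\le\sigma_nD_n+v_{2n}^2S_n. \tag{14}$$

Of any two consecutive steps, at least one is full or blocked. The interval therefore contains at least $n/2$ such steps. By (7), $v_{2n}\le2\varepsilon_0n$, and the coefficients of $S_j-S_{j+1}$ in Lemma A.2(b) and (c) are at most $32\varepsilon_0n$. Summing these inequalities and using (14),
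$$\frac n2S_{2n}\le32\varepsilon_0nS_n+\frac{4(\sigma_nD_n+v_{2n}^2S_n)}{v_n}\le96\varepsilon_0nS_n+\frac{4\sigma_nD_n}{v_n}.$$
Since $192\varepsilon_0\le2^{-11}$ and $8ab\le2^{-11}a^2+2^{15}b^2$, we obtain
$$\sigma_{2n}\le\frac{\sigma_n}{32}+\frac{2^8D_n}{nv_n}.$$
For $E_n=nv_n\sigma_n$, it follows that
$$E_{2n}\le\tfrac12E_n+2^{12}D_n. \tag{15}$$

**Distance to the minimizer.** We have $w_{j+1}=y_j-(t_j-1)d_j$. By (6) and (13),
$$D_{j+1}^2\le D_j^2+2(t_j-1)\alpha_j+(t_j-1)^2\|d_j\|^2\le D_j^2+a_jv_j^2S_j.$$
Consequently, for $n\le j\le2n$,
$$D_j^2\le D_n^2+256\,\frac{a_n}n\,E_n^2. \tag{16}$$

For $j\le n_0$ we have $v_j=1$, $D_j\le R$ and $\sigma_j\le\|g_0\|\le R$. In particular, $E_{n_0}\le2^{19}R$. Induction over the doubling intervals now gives $E_n\le2^{19}R$ and $D_j\le2R$ throughout. Indeed, (15) preserves the first bound. By (7), the increments in (16) total at most $1024\,c_*2^{38}R^2=2R^2$, which preserves the second.

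**Function values.** These bounds imply $\sigma_j\le2^{23}R/((j+1)v_{j+1})$ for all $j$. By (6) and (13),
$$F(w_{j+1})-F^*\le\sigma_jD_j+\tfrac12v_j^2S_j\le\frac{CR^2}{(j+1)v_{j+1}},$$
where we used $v_{j+1}\le j+1$. Substituting (2) or (3) proves the theorem. ∎

## Appendix B: Proof of Theorem 5.2

### B.1 The Hard Function

Take an integer $N\ge1$ and parameters satisfying
$$\ell\ge1,\qquad0<\zeta\le N^{-1/2},\qquad\zeta\le\Lambda_1\le\Lambda_2,\qquad\Lambda_2\ge2.$$
Put $\Gamma=N\ell$ and $\mathcal C=\{\lambda\in[0,\Lambda_1]^N:\|\lambda\|\le\Lambda_2\}$. The function
$$Q(r)=\max_{\lambda\in\mathcal C}\left\{\langle\lambda,r\rangle-\tfrac12\|\lambda\|^2\right\}$$
is non-negative, convex and 1-smooth. Its gradient is the projection onto $\mathcal C$.

For $w=(x,z)\in\mathbb R\times\mathbb R^N$, let $r(m)=z(m)-\zeta\ell m$ for $m=1,\dots,N$. Define
$$F(x,z)=-x+\tfrac12(x-2\Gamma)_+^2-\zeta\sum_{m=1}^Nz(m)+Q(r),\qquad w_0=0. \tag{17}$$
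This function is convex and 1-smooth, and $F(0)=0$. Its gradient vanishes at $x=2\Gamma+1$, $r=\zeta\mathbf1$, a point of norm at most $5\Gamma$. Since $x$ and $z$ are separated, $F-F^*\ge\Gamma$ whenever $x\le\Gamma$.

Consider a run on (17) with $L=W=1$. Write $w_j=(x_j,z_j)$, $\lambda_j=\nabla Q(r_j)$ and $h_j=-\nabla F(w_j)$. Call time $j$ *saturated* if $\|\lambda_j\|=\Lambda_2$. As long as $x_0,\dots,x_j\le\Gamma$, three facts hold.

**(F1)** We have $h_j=\bar h-(0,\lambda_j)$, where $\bar h=(1,\zeta\mathbf1)$ and $\|\bar h\|\le\sqrt2$. Thus $\|\lambda_j\|-1\le\|h_j\|\le G:=2\Lambda_2$. Also $0\le x_{j+1}-x_j\le j+2$.

**(F2)** We have $w_j=x_j\bar h-(0,\nu_j)$. Here $\nu_j\ge0$ is the sum of the $\lambda_i$, each multiplied by the total weight applied to it before time $j$. Hence
$$r_j(m)=\zeta(x_j-\ell m)-\nu_j(m).$$
Call $m$ *fresh* at time $j$ if $\ell m\ge x_j$. In that case $\lambda_i(m)=0$ for all $i\le j$, and $\nu_j(m)=0$.

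**(F3)** At an unsaturated time, $\lambda_j(m)=\min\{\Lambda_1,r_j(m)_+\}$, because the norm constraint in the projection is inactive.

**Lemma B.1.** *Let $\Gamma\ge4T$. Suppose that, for every consistent run with $L=W=1$ and every $J\le T$, the bounds $x_0,\dots,x_J\le\Gamma$ imply $x_J\le\Gamma/2$. Then a rescaling of (17) lies in $\mathcal F(L,R)$ and forces error at least $LR^2/(25W\Gamma)$ through time $T$, for all consistent runs with budget $W$. This holds for both (1) and (4).*

*Proof.* By (F1), a step before time $T$ increases $x$ by at most $2T\le\Gamma/2$. Induction therefore gives $x_j\le\Gamma/2$ for all $j\le T$.

Set $\rho=R/(5\Gamma)$ and $\tilde F(w)=(L/W)\rho^2F(w/\rho)$, so that $\tilde F\in\mathcal F(L,R)$. Dividing a run on $\tilde F$ by $\rho$ gives a run on $F$ with budget 1 and the same angles. Its error on $\tilde F$ is at least $(L/W)\rho^2\Gamma$. ∎

### B.2 Bounding the Progress

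*Proof of Theorem 5.2.* We may assume $\theta\ge T^{-1/2}$. Enlarging a smaller angle to this value admits more runs and changes $V$ by a factor of at most 3.

If $s<T^{-1/2}$, then $V=T$. Take $N=\zeta=1$, $\Lambda_1=\Lambda_2=2$ and $\ell=4T^2$. By (F1), $x_J\le2T^2=\Gamma/2$, so Lemma B.1 applies.

Otherwise, take
$$N=200T,\quad\zeta=N^{-1/2},\quad\Lambda_2=120/s,\quad\Lambda_1=\min\{1,8\theta\}\Lambda_2,\quad\ell=\max\{\Lambda_1/\zeta,\Lambda_2^2\}.$$
Then $\zeta\le\Lambda_1/2$. Also $\theta/s\le\frac\pi2\tan\theta$ and $s^{-2}=1+\tan^2\theta\le1+\sqrt T\tan\theta$. Hence $\Gamma\le C\,T\,V(T,\theta)$. It remains to verify the hypothesis of Lemma B.1. Fix $J\le T$ with $x_0,\dots,x_J\le\Gamma$.

**Step 1: Division into blocks.** Write
$$w_{j+1}-w_j=q_j+b_j\mu_j,\qquad q_j=\sum_ip_{j,i}h_i,\qquad\mu_j=\sum_ic_{j,i}h_i.$$
Split $\{0,\dots,J-1\}$ into consecutive groups $I_1,I_2,\dots$, closing each group as soon as its gates sum to at least 1. A complete group has gate sum in $[1,2]$. A final incomplete group has gate sum below 1.

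For each complete even group $I_{2k}$, let $j_k\in I_{2k}$ be an index with the largest gate. Put $j_0=0$, $I_0=\emptyset$ and
$$n_k=|I_{2k-2}\cup I_{2k-1}\cup I_{2k}|+\sum_{j_{k-1}<j\le j_k}\ \sum_i|c_{j,i}-c_{j-1,i}|.$$
The total increase of the pool weights before time $J$ is at most $T$, and so is their total decrease. Therefore
$$\sum_kn_k\le4T,\qquad b_{j_k}\ge\frac1{n_k},\qquad B_k:=\sum_{j_{k-1}\le j<j_k}b_j\in[1,6].$$
From the last $j_k$ onward, the gates sum to at most 5. These steps advance $x$ by at most $6T$.

Let $X_k=x_{j_k}-x_{j_{k-1}}$ and $M_k=\sum_ic_{j_k,i}$. Within block $k$, the pool weights differ from those at time $j_k$ by at most $n_k$ in total. Thus
$$\|w_{j_k}-w_{j_{k-1}}-B_k\mu_{j_k}\|\le7Gn_k,\qquad X_k\le6M_k+7n_k. \tag{18}$$
The vector $\tilde\mu_k=\mu_{j_k}+q_{j_k}/b_{j_k}$ is a positive multiple of the step at time $j_k$. It is therefore consistent with $h_{j_k}$. Moreover,
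$$\|\tilde\mu_k-\mu_{j_k}\|\le Gn_k,\qquad\|\tilde\mu_k\|\ge M_k, \tag{19}$$
where the second bound comes from the $x$-coordinate.

**Step 2: Blocks ending at a saturated time.** For every block, convexity, (18) and (19) give
$$F(w_{j_{k-1}})-F(w_{j_k})\ge\langle h_{j_k},w_{j_k}-w_{j_{k-1}}\rangle\ge s\|h_{j_k}\|M_k-13G^2n_k.$$
By (F2), $F(w_j)\ge-(1+N\zeta^2)x_j\ge-2\Gamma$. Summing over all blocks yields
$$\sum_ks\|h_{j_k}\|M_k\le2\Gamma+208\Lambda_2^2T.$$
At a saturated time, $s\|h_{j_k}\|\ge60$. With (18), this gives
$$\sum_{k:\ j_k\text{ saturated}}X_k\le\Gamma/5+21\Lambda_2^2T+28T. \tag{20}$$

**Step 3: Blocks ending at an unsaturated time.** We claim that $X_k<9\ell n_k$ for these blocks. Suppose otherwise. Let $m$ be the smallest index that is fresh at time $j_{k-1}$. Then $\ell m\le x_{j_{k-1}}+\ell$.

Only gradients computed after time $j_{k-1}$ can have $\lambda_i(m)>0$. Their total weight in the pool is at most $n_k$ at all times up to $j_k$. Hence $\nu_{j_k}(m)\le7n_k\Lambda_1$. Since $\zeta\ell\ge\Lambda_1$,
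$$r_{j_k}(m)\ge\zeta(9\ell n_k-\ell)-7n_k\Lambda_1\ge\Lambda_1.$$
By (F3), $\lambda_{j_k}(m)=\Lambda_1$. The time $j_k$ is unsaturated, so $\Lambda_1<\Lambda_2$, which means $\Lambda_1=8\theta\Lambda_2$. In the coordinate $z(m)$, we therefore have
$$\frac{h_{j_k}(m)}{\|h_{j_k}\|}\le-\frac{\Lambda_1/2}{2\Lambda_2}=-2\theta.$$

The same bound on the pool weights, together with $b_{j_k}\ge1/n_k$, gives $\tilde\mu_k(m)\ge-2n_k\Lambda_1$. By (18), $M_k\ge\ell n_k\ge120\Lambda_2n_k$. Thus
$$\frac{\tilde\mu_k(m)}{\|\tilde\mu_k\|}\ge-\frac{16}{120}\,\theta.$$
The two unit vectors differ by more than $\theta$ in this coordinate. This is impossible when the angle between them is at most $\theta$, and the claim follows.

**Step 4: Summation.** Adding (20), the unsaturated blocks and the final steps,
$$x_J\le\Gamma/5+21\Lambda_2^2T+34T+36\ell T\le\Gamma/5+58\ell T\le\Gamma/2.$$
Lemma B.1 completes the proof. ∎

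## Appendix C: Proof of Theorem 5.5

*Proof.* Use (17) with $\ell=1$, $\Lambda_1=\Lambda_2=\Lambda=4/s$ and
$$N=\Gamma=\lceil200\Lambda^2T^{9/5}\rceil,\qquad A=\frac{\Gamma}{16\Lambda^2T},\qquad\zeta\sqrt N=\frac A{16\Lambda T}\le1.$$
Fix $J\le T$ with $x_0,\dots,x_J\le\Gamma$. For $j<J$, put $\delta_j=w_{j+1}-w_j$ and $\xi_j=x_{j+1}-x_j\le2T$.

**Saturated times.** Consistency, (F1) and (F2) give
$$3\|\delta_j\|\le s(\Lambda-1)\|\delta_j\|\le\langle h_j,\delta_j\rangle\le\sqrt2\|\delta_j\|+\langle\lambda_j,\nu_{j+1}-\nu_j\rangle.$$
Therefore
$$\xi_j\le\|\delta_j\|\le\Lambda^2+\sum_ib_{j,i}c_{j,i}\langle\lambda_j,\lambda_i\rangle. \tag{21}$$

Let $\omega_i=\max_{j<J}c_{j,i}$, so that $\sum_i\omega_i\le T$. Call gradient $i$ *heavy* at time $j$ if $\sum_{j'<j}b_{j',i}c_{j',i}\ge A\omega_i$. A gradient receives total pool weight at most $(A+1)\omega_i$ at the times when it is not heavy. Over the whole run, these terms contribute at most $(A+1)\Lambda^2T$ to (21).

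At time $j$, the heavy terms contribute at most $\langle\lambda_j,\nu_j\rangle/A$, because all coordinates are non-negative. If $\lambda_j(m)>0$, then $r_j(m)>0$, and so $\nu_j(m)\le\zeta\Gamma$. Hence
$$\frac{\langle\lambda_j,\nu_j\rangle}A\le\frac{\zeta\sqrt N\,\Lambda\Gamma}A=\frac{\Gamma}{16T}.$$
The total progress from saturated times is thus at most $\Gamma/8+2\Lambda^2T$.

**Unsaturated times.** At these times, (F3) and $\Lambda_1=\Lambda_2$ give $\|(r_j)_+\|<\Lambda$. Let $j$ and $j+n$ be consecutive unsaturated times before $J$, and suppose $\xi_j\ge4$.

The interval $(x_j,x_j+\xi_j/2]$ contains at least $\xi_j/4$ indices $m$. Each is fresh at time $j$ and satisfies $x_{j+n}-m\ge\xi_j/2$. At step $j+k$, the gradients computed after time $j$ receive total weight at most $k+1$. The restriction of $\nu_{j+n}$ to these coordinates therefore has norm at most $\Lambda n^2$. By (F2),
$$\tfrac14\zeta\,\xi_j^{3/2}\le\Lambda+\Lambda n^2\le2\Lambda n^2.$$
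Using $\xi_j\le2T$ and $\zeta^2=\Gamma/(2^{16}\Lambda^6T^4)$, we get $\xi_j^4\le2^{23}\Lambda^8T^5n^4/\Gamma$. Hence
$$\xi_j\le54\Lambda^2T^{5/4}\Gamma^{-1/4}\,n.$$
The gaps $n$ sum to at most $T$, so these steps contribute at most $54\Lambda^2T^{9/4}\Gamma^{-1/4}\le\Gamma/8$. The steps with $\xi_j<4$ and the last unsaturated step contribute at most $6T$.

Altogether, $x_J\le\Gamma/4+2\Lambda^2T+6T\le\Gamma/2$. Lemma B.1 gives the theorem. ∎

## Appendix D: Proof of Theorem 5.6

*Proof.* Assume $L=1$, and use $w^+$ and $\hat F$ from Appendix A. Put $A_k=k(k+1)/2$, $\delta=R^2/(2n^3)$ and $y_0=z_0=w_0$. Stage $k=1,\dots,n$ starts with the model at $w=y_{k-1}$ and has the target
$$x_k=(A_{k-1}y_{k-1}+kz_{k-1})/A_k.$$

**The method.** Repeat the following move while $\langle\nabla F(w),w-x_k\rangle>\delta$. Let $\chi<\pi/2$ be the angle between $\nabla F(w)$ and $w-x_k$.

- If $\chi\le\theta$, move to $x_k$.
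- Otherwise, let $e$ be the unit vector obtained by rotating the direction of $\nabla F(w)$ through the angle $\theta$ toward $w-x_k$. Move to $w-\langle w-x_k,e\rangle e$.

Both moves are consistent. The second multiplies $\|w-x_k\|$ by $\sin(\chi-\theta)\le s$. The loop therefore ends, at a point $\bar w_k$. With $\bar g_k=\nabla F(\bar w_k)$, move to $y_k=\bar w_k-\bar g_k$ and set $z_k=z_{k-1}-k\bar g_k$. All updates lie in the span of the gradients observed so far.

**The error.** Let $f_k=\hat F(\bar w_k)-F^*\ge0$, and read $A_0f_0$ as 0. Apply (5) with $w'=\bar w_k$ to $w=\bar w_{k-1}$ and to $w=w^*$, with weights $A_{k-1}$ and $k$. This gives
$$\begin{aligned}A_kf_k-A_{k-1}f_{k-1}&\le A_k\langle\bar g_k,y_k-x_k\rangle+k\langle\bar g_k,z_{k-1}-w^*\rangle\\&\le A_k\delta-\big(A_k-\tfrac{k^2}2\big)\|\bar g_k\|^2+\tfrac12\|z_{k-1}-w^*\|^2-\tfrac12\|z_k-w^*\|^2.\end{aligned}$$
Summing, we get $A_kf_k+\frac12\|z_k-w^*\|^2\le R^2$ for all $k\le n$. By (6),
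$$F(y_n)-F^*\le f_n\le2R^2/n^2.$$

**The number of updates.** We have $\|z_k-w^*\|\le2R$. Put $D=\|y_{k-1}-w^*\|$ and $\tau=k/A_k\le1$. Every point $w$ of the loop in stage $k$ satisfies $\|w-x_k\|\le\tau(D+2R)$. Hence
$$\|w-w^*\|\le(1-\tau)D+2\tau R+\tau(D+2R)\le D+4R.$$
By (6) and induction on $k$, both $\|\nabla F(w)\|$ and the initial distance to the target are at most $5nR$. After $m$ moves, the tested inner product is at most $25n^2R^2s^m$. The loop thus ends within $\lceil\log(50n^5)/\log(1/s)\rceil$ moves. Each stage has one further update, which gives the stated count. ∎
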